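# The Relaxation Gap of Adaptive Video Streaming with a Fixed Resource Budget

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the finite-horizon multi-user video streaming problem of Xiong, Qin, Li, Singh and Li, with known channel laws, finitely many resource levels and bounded quality-of-experience (QoE) weights. Index policies for this problem are analyzed by letting the resource budget grow in proportion to the number of users $N$. We ask what happens when only $N$ grows. For general restless bandits, the linear programming (LP) relaxation then loses a constant factor. For video streaming, with a buffer size that is polynomial in $N$ and at most the horizon, we show that the relaxation is asymptotically tight in the worst case *if and only if every resource level divides the budget*. In that case the worst-case gap per user and frame is $N^{-1/2}$ up to logarithmic factors, even if only one user can be served per frame. The upper bound is attained by a polynomial-time index policy, the `Overbooked Clock Policy`, for fully heterogeneous users and without indexability, attractor or mixing conditions. The proof rests on a multiplexing theorem for independent sources with arbitrary temporal correlation, which is of independent interest.

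**KEYWORDS:** Restless bandits, index policy, video streaming, statistical multiplexing.

## 1 INTRODUCTION

A wireless access point (AP) that streams video must decide, frame by frame, whom to serve, at which bitrate, and with how much resource. Xiong et al. [20] pose this problem as a finite-horizon restless bandit. They relax the per-frame budget so that it holds only in expectation, and derive the `Quality Index Policy` from the resulting LP. Following Whittle [18], they analyze the limit in which the population and the budget are multiplied by the same factor.

However, an AP does not acquire more channels when more users join. It can instead visit each user less often and deliver more frames of video per visit. In this paper, we ask whether the relaxation remains accurate in this regime: *is it asymptotically tight when the number of users grows and the budget does not?*

The usual argument fails here. It relies on the demand in each frame concentrating around the budget, whereas with a fixed budget a constant fraction of the LP's transmissions can collide. Dropping them is too costly, since one transmission may fill an entire buffer. They must be postponed. This leads to a queue that may be critically loaded and is fed by bursty, non-stationary sources.

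We address these difficulties with the `Overbooked Clock Policy` in Section 4. Let $B$ be the buffer size and $T$ the horizon. Let $\delta$ be the largest fraction of the budget left over when a frame is filled with transmissions of a single resource level. For a fixed budget, a fixed finite set of levels, known channel laws and QoE weights in $[0,1]$, the policy is within
$$\tilde O\big((T+B)(\sqrt N+\delta N)\big)$$
of the LP value. Here $\tilde O$ hides powers of $\log(NB)$.

The analysis in Section 5 has two parts. First, postponement costs a constant per frame *per waiting user*, however many transmissions that user is owed, apart from a terminal term. Second, the backlog can be confined to $\tilde O(\sqrt N)+\delta N$ users in expectation. To achieve this, we promise each user a private link of random rate. The promises exceed the capacity by a factor of roughly $\sqrt N$, yet almost all are kept.

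In Section 6 we show that both $\sqrt N$ and $\delta N$ are necessary against the LP. We also show that the `Quality Index Policy` can lose a constant per user and frame when $\delta=0$.

## 2 RELATED WORK

**Restless Bandits.** Tightness of the relaxation under proportional scaling goes back to [17], with finite-horizon rates in [4, 5]. For average rewards, [22] proves an $O(N^{-1/2})$ gap per arm for fully heterogeneous arms under a mixing condition, and [9] obtains $O(1/N)$ under further conditions. These rates concern bounded rewards per step. They do not give tightness here, where one action can be worth order $N$.

With one play per step, the relaxation can be off by a factor $e/(e-1)$, and constant-factor policies are known for special classes [7]. Recharging bandits admit a $1-k^k/(e^kk!)$ approximation with $k$ plays [14]. They admit an approximation scheme with one play and concave payoffs [12], which is the closest precedent for our work, but their arms have deterministic dynamics and one active action. For rested bandits in which each arm uses a small share of the horizon, the LP is nearly tight with one play [6]. Our arms are restless, stochastic and multi-action. We borrow the idea of following simulated copies of the arms from [8], and add the postponement of their actions.

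**Video Streaming in Wireless Networks.** The restless bandit treatments in [10, 20] appeal to proportional scaling, and [15] derives optimal decentralized policies under an average constraint. For large buffers and long-run stall frequencies, [3] obtains a gap that vanishes with the number of channels. To our knowledge, tightness of the finite-horizon relaxation at a fixed budget has not been studied.

**Packet Scheduling.** Our index is a variant of the Virtual Clock tag [21], whose classical guarantee requires the rates reserved by active flows to fit within the capacity [19]. Counting users who carry work into a busy period comes from multiprocessor deadline scheduling [2]. Random service thresholds appear in [11]. Related multiplexing results assume regulated sources [16] or load below capacity [13]. Our Theorem 2 assumes neither.

## 3 MODEL AND PROBLEM FORMULATION

### 3.1 Video Streaming Model

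We follow [20], measuring buffers in chunks. There are $N\ge2$ users and frames $t=1,\dots,T$. Bitrates lie in a finite set $\mathcal R$. Resource levels lie in a finite set $\mathcal W\subset(0,W]$, where $W$ is the budget.

**State.** A user's state is $(b,\Gamma)$. Here $b\in\{0,\dots,B\}$ is its buffer occupancy, with $B\ge1$, and $\Gamma$ is the bitrate of its last received chunk. Initial states are independent, with known laws.

**Action.** In each frame a user is either idle or served with a pair $(R,w)\in\mathcal R\times\mathcal W$.

**Transition Kernel.** A transmission to user $n$ can carry $X$ chunks, where $X$ is a fresh independent draw from a known law $P_n(\cdot\mid R,w)$ on the nonnegative integers. An idle user has $X=0$. The user receives
$$D=\min\{X,\;B-(b-1)^+\}$$
chunks, and its next occupancy is $(b-1)^++D$. If $D>0$, then $\Gamma$ becomes $R$. This truncation is our reading of the requirement in [20] that deliveries fit in the buffer.

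**Reward.** The QoE of user $n$ in the frame is
$$D\,q_n(R)-\alpha_n\mathbb 1_{\{b=0\}}-\beta_n|q_n(R)-q_n(\Gamma)|\,\mathbb 1_{\{D>0\}}.$$
We scale rewards so that $q_n(\cdot),\alpha_n,\beta_n\in[0,1]$. These parameters and the laws $P_n$ are otherwise arbitrary.

### 3.2 MDP-based Problem Formulation

Let $W_n(t)$ be the resource given to user $n$ in frame $t$. A policy $\pi$ is feasible if $\sum_nW_n(t)\le W$ in every frame. We write $V^\pi$ for its expected total QoE and $V^{opt}$ for the optimum.

A frame can hold $k_w:=\lfloor W/w\rfloor$ transmissions of level $w$. Define
$$K:=|\mathcal W|\max_{w\in\mathcal W}k_w,\qquad \delta:=\max_{w\in\mathcal W}\Big(1-\frac{wk_w}{W}\Big).$$
Then $0\le\delta<1/2$, and $\delta=0$ exactly when every level divides $W$. This holds for the levels used in the experiments of [20].

After frame $B$, at most $KB$ users can have a nonempty buffer. With a fixed budget, the interesting regime is therefore $B=\Omega(N)$, so the dependence of the bounds on $B$ is essential.

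## 4 INDEX POLICY DESIGN AND ANALYSIS

### 4.1 The Relaxed Problem

The relaxed problem requires only
$$\sum_{n}\mathbb E[W_n(t)]\le W,\qquad t=1,\dots,T. \tag{1}$$
It is an LP of size polynomial in $N,T,B,|\mathcal R|,|\mathcal W|$, whose variables are the occupancy measures $\mu_n(s,a;t)$. Let $V^{LP}$ be its value and $\mu^\star$ an optimal solution. Let $\xi_n^\star$ choose action $a$ in state $s$ and frame $t$ with probability proportional to $\mu_n^\star(s,a;t)$, and idle in states of zero occupancy.

**Lemma 1** ([1]; [20, Section 4.1]). *We have $V^{opt}\le V^{LP}$. If the users run the policies $\xi_n^\star$ independently, then (1) holds and their expected total QoE is $V^{LP}$.*

### 4.2 The Overbooked Clock Policy

Divide time into epochs of $H:=NB$ frames, the last possibly shorter. Set
$$\Lambda:=1+\ln(NH),\qquad \varepsilon:=\Lambda\sqrt{\frac{K+\Lambda}{N}},\qquad \rho:=\frac{\varepsilon}{5(K+\Lambda)}. \tag{2}$$
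User $n$ draws the weight $G_n:=(U_n-\delta-\varepsilon)^+$, where the $U_n$ are independent and uniform on $[0,1]$. Its promised rate is $\rho G_n$.

**Shadows and Requests.** Each user has a *shadow*, which starts in the same state and runs $\xi_n^\star$ without regard to the budget. Whenever the shadow takes an action $(R,w)$, it releases a *request* of level $w$ and *size* $1/k_w$. The AP transmits each user's requests in order, possibly late. The channel outcome $X$ of the transmission is also used for the shadow's action.

In a given frame, a user's *head* is its oldest request that has been released but was not transmitted in an earlier frame. The user is *waiting* if it has a head.

**Index.** Number the frames of the current epoch from 1. Suppose the $j$-th request of user $n$ in the epoch has size $\sigma_j$, is released in frame $r_j$ and is transmitted in frame $c_j$. Put $c_0=F_0=0$. When the request becomes the head, it receives the index
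$$F_j:=S_j+\Big\lceil\frac{\sigma_j}{\rho G_n}\Big\rceil,\qquad S_j:=\max\{r_j,\;c_{j-1}+1,\;F_{j-1}\}. \tag{3}$$
If $G_n=0$, the index is $\infty$.

**Algorithm 1** `Overbooked Clock Policy`

1. Solve the LP and draw the weights $G_n$.
2. In each frame, for every level $w$ with at least $k_w$ heads, form a *batch* from the $k_w$ heads of that level with the smallest indices.
3. Transmit the batch whose largest index is smallest. If there is no batch, transmit all heads of one level. Break ties by a fixed rule.
4. At the end of each epoch, discard all untransmitted requests and simulate their outcomes for the shadows.

**Remark 1.** The policy is feasible because $k_ww\le W$. It is causal because a head depends only on the outcomes of earlier requests. If a transmission fills the real buffer and thereby hides $X$, the AP samples $X$ from its conditional law.

Every request receives exactly one fresh outcome, real or simulated, which is unseen when the request is scheduled. We may therefore generate all outcomes in advance from independent randomness private to each user. Hence the shadow trajectories are independent of each other and of the weights, and Lemma 1 applies to them.

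### 4.3 Asymptotic Optimality

**Theorem 1.** *For every instance of the model in Section 3, the* `Overbooked Clock Policy` *$\pi$ satisfies*
$$V^{opt}-V^\pi\;\le\;V^{LP}-V^\pi\;\le\;(T+B)\Big(3\delta N+39\,\Lambda\sqrt{N(K+\Lambda)}\Big),$$
*where $\Lambda=1+\ln(N^2B)$.*

**Remark 2.** Fix $\mathcal W$, and suppose $B\le T$ and $B$ is polynomial in $N$. If $W$ is fixed and $\delta=0$, the loss per user and frame is $O(N^{-1/2}\log^{3/2}N)$, uniformly in $T$. Since $K=O(W)$ and $\delta=O(1/W)$, this loss also vanishes without divisibility whenever $W\to\infty$ and $W=o(N/\log^2N)$. The constants are not optimized, and the bound is informative only for large $N$.

## 5 PERFORMANCE ANALYSIS

### 5.1 The Cost of Waiting

**Lemma 2.** *Suppose a user waits in $h$ frames of an epoch. If the user and its shadow begin the epoch in the same state, then the shadow's QoE in the epoch exceeds the user's by at most*
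$$2h+B\,\mathbb 1_{\{\text{the user waits in the last frame}\}}.$$
*For different initial states, the bound increases by at most $B+1$.*

*Proof.* A *script* is a finite sequence of symbols, each either "idle" or a pair $(R,X)$. An initial state and a script $\omega$ determine a total QoE $Q(\omega)$.

We first show that raising the initial buffer by one changes $Q$ by at most 1. There is always room for one chunk, so $D>0$ exactly when $X>0$. Thus the quality variation costs do not depend on the buffer. Consider a frame in which two copies have buffers $b$ and $b+1$.

- If $b=0$, they receive the same chunks and merge. Their rewards differ by $\alpha_n$.
- If $b\ge1$ and $X>B-b$, both buffers become full. Their rewards differ by $q_n(R)$.
- Otherwise their rewards agree, and their buffers still differ by one.

So at most one frame contributes a difference, of at most 1. Changing the initial $\Gamma$ affects only the first successful delivery, again by at most 1. Together these facts account for the term $B+1$.

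Next, inserting an idle symbol anywhere changes $Q$ by at most 1. At an empty buffer it costs $\alpha_n$ and preserves the state. At a nonempty buffer it costs nothing and lowers the buffer by one.

Now suppose the shadow releases $m$ requests in the epoch, and the first $m'$ are transmitted. Let $\omega$ be the shadow's script and $\omega'$ the user's. Form $\omega''$ by appending the $m-m'$ discarded requests to $\omega'$.

In a frame in which the user is not waiting, both scripts are idle and the same requests precede that frame in both. All releases and transmissions occur in waiting frames. Hence deleting the idle symbols of waiting frames, $h-m$ from $\omega$ and $h-m'$ from $\omega''$, makes these scripts equal. Therefore
$$Q(\omega)\le Q(\omega'')+2h-m-m'.$$
If $m'<m$, the appended frames deliver at most $B+m-m'$ chunks, because at most one chunk is played per frame. So
$$Q(\omega'')\le Q(\omega')+m-m'+B\,\mathbb 1_{\{m'<m\}}.$$
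Add these inequalities, and note that $m'<m$ implies waiting in the last frame. □

### 5.2 The Number of Waiting Users

The next result does not use the video model.

**Theorem 2.** *Let $H\ge1$ be any integer. Suppose $N$ sources each release at most one request per frame in frames $1,\dots,H$, with levels in $\mathcal W$. Suppose the sources are independent of each other and of the weights, and the expected total resource requested in each frame is at most $W$. Under (2), (3) and Steps 2–3 of Algorithm 1, the expected number of waiting sources in every frame $t\le H$ is at most $(\delta+13\varepsilon)N$.*

*Proof.* We may assume $\varepsilon<1/13$. Let $x_n(u)$ be the size of the request released by source $n$ in frame $u$, or 0 if there is none. Since $1/k_w\le w/((1-\delta)W)$,
$$\sum_n\mathbb E[x_n(u)]\le\frac1{1-\delta}\le2. \tag{4}$$

When $G_n>0$, call $\{S_j,\dots,F_j-1\}$ the *window* of request $j$. A source's windows are disjoint and ordered. Since $\sigma_j/(\rho G_n)\ge|\mathcal W|/(K\rho)\ge1$, their lengths satisfy
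$$\frac{|\mathcal W|}{K\rho}\le\frac{\sigma_j}{\rho G_n}\le F_j-S_j\le\frac{2\sigma_j}{\rho G_n}. \tag{5}$$
A source is *overdue* in frame $u$ if it has a head with index at most $u$. Let $o_n(u)$ be the indicator of this event. Fix $t\le H$.

*Step 1: The promised demand fits.* For $0\le s<t$, put $\ell=t-s$ and
$$J_n=\sum_{u=s+1}^tx_n(u),\qquad Y_s=\sum_n\min\{J_n,\;\rho\ell G_n\}.$$
Let $p=1-\delta-\varepsilon$. For $z\ge0$ we have $\mathbb P(G_n>z)=(p-z)^+\le pe^{-z}$. Hence, for every $y\ge0$,
$$\mathbb E\,e^{\min\{y,G_n\}}=1+\int_0^ye^z\,\mathbb P(G_n>z)\,dz\le1+py.$$
This bound is linear in $y$, so only the mean of $J_n$ matters, however bursty the source is. Take $y=J_n/(\rho\ell)$. Independence and (4) give
$$\mathbb E\,e^{Y_s/(\rho\ell)}\le\prod_n\Big(1+\frac{p\,\mathbb EJ_n}{\rho\ell}\Big)\le\exp\Big(\frac{p}{(1-\delta)\rho}\Big)\le e^{(1-\varepsilon)/\rho}.$$
By Markov's inequality,
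$$\mathbb P\big(Y_s>(1-\varepsilon/2)\ell\big)\le e^{-\varepsilon/(2\rho)}\le e^{-\Lambda}\le\frac1{NH}.$$
Thus, with probability at least $1-1/N$,
$$Y_s\le(1-\varepsilon/2)(t-s)\qquad\text{for all }0\le s<t. \tag{6}$$

*Step 2: Few sources are overdue.* Call a request *urgent* if its index is at most $t$. Call a frame *crowded* if some level $w$ has at least $k_w$ urgent heads in that frame. In a crowded frame, the algorithm transmits urgent requests of total size exactly 1. An uncrowded frame has fewer than $K$ urgent heads, of total size less than $|\mathcal W|$.

We claim that frame $t$ is uncrowded when (6) holds. Suppose otherwise. Let $s$ be the last uncrowded frame before $t$, or $s=0$ if there is none. Frames $s+1,\dots,t$ then transmit urgent requests of total size $\ell=t-s$.

Call a request *new* if it becomes a head after frame $s$. The window of a new urgent request lies within $\{s+1,\dots,t\}$. By (5), the new urgent requests of source $n$ have total size at most $\rho\ell G_n$. We bound each source's contribution to the transmitted total according to its status in frame $s$.

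- If it had no head (as when $s=0$), its transmitted requests are new and were released after $s$. It contributes at most $\min\{J_n,\rho\ell G_n\}$.
- If its head was not urgent, neither are its later requests. It contributes nothing.
- Fewer than $K$ sources had an urgent head. These heads contribute at most $|\mathcal W|$ in total, and the later requests of these sources contribute at most $K\rho\ell$.

Moreover, some urgent head in frame $t$ is new, since otherwise frame $s$ would be crowded. Its window and (5) give $|\mathcal W|\le K\rho\ell$. Consequently,
$$\ell\le Y_s+2K\rho\ell\le\Big(1-\frac\varepsilon2+\frac{2\varepsilon}5\Big)\ell<\ell,$$
a contradiction.

So at most $K-1$ sources are overdue in frame $t$ when (6) holds. Since (6) fails with probability at most $1/N$ and $t$ was arbitrary,
$$\sum_n\mathbb E[o_n(u)]\le K\qquad\text{for every }u\le H. \tag{7}$$

*Step 3: Few sources are waiting.* Suppose $G_n>0$ and request $j$ of source $n$ is its head in frame $t$. Let $i\le j$ be the largest number with $S_i=r_i$. It exists because $S_1=r_1$.

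For $i<l\le j$, the start $S_l$ equals $F_{l-1}$ or $c_{l-1}+1$. So any frame between windows $l-1$ and $l$ lies in $\{F_{l-1},\dots,c_{l-1}\}$, where the source is overdue. It is also overdue in every frame $u$ with $F_j\le u\le t$.

Thus each frame from $r_i$ to $t$ is either overdue or inside the window of a request released during those frames. By (5),
$$t-r_i+1\le\sum_{u=r_i}^t\Big(\frac{2x_n(u)}{\rho G_n}+o_n(u)\Big). \tag{8}$$
Define
$$A_n=\sum_{u=1}^t\frac{x_n(u)}{t-u+1},\qquad O_n=\sum_{u=1}^t\frac{o_n(u)}{t-u+1}.$$
Dividing (8) by $t-r_i+1$, which is at least $t-u+1$ for each term, gives $1\le2A_n/(\rho G_n)+O_n$. Hence, for every source,
$$\mathbb 1_{\{n\text{ waits in frame }t\}}\le\mathbb 1_{\{G_n\le\varepsilon\}}+\frac{2A_n}{\rho}\cdot\frac{\mathbb 1_{\{G_n>\varepsilon\}}}{G_n}+O_n.$$

We have $\mathbb P(G_n\le\varepsilon)=\delta+2\varepsilon$. Since $\varepsilon\ge N^{-1/2}$, we also have $\mathbb E[\mathbb 1_{\{G_n>\varepsilon\}}/G_n]\le\ln(1/\varepsilon)\le\Lambda/2$. The harmonic sum up to $H$ is at most $\Lambda$, so (4) and (7) give $\sum_n\mathbb EA_n\le2\Lambda$ and $\sum_n\mathbb EO_n\le K\Lambda$.

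As $A_n$ is independent of $G_n$, the expected number of waiting sources is at most
$$(\delta+2\varepsilon)N+\frac{2\Lambda^2}{\rho}+K\Lambda.$$
By (2), the second term equals $10\varepsilon N$ and the third is at most $\varepsilon^2N\le\varepsilon N$. □

### 5.3 Proof of Theorem 1

Put $\gamma=\delta+13\varepsilon$. By Lemma 1 and Remark 1, the shadows earn $V^{LP}$ in expectation, and their requests satisfy the hypotheses of Theorem 2 in each epoch.

There are at most $1+T/H$ epochs. Each user begins the first in the same state as its shadow. Summing Lemma 2 over users and epochs, and using $H=NB$, gives
$$\begin{aligned}V^{LP}-V^\pi&\le2\gamma NT+\gamma NB\Big(1+\frac TH\Big)+N(B+1)\frac TH\\&\le2\gamma NT+\gamma NB+\gamma T+2T.\end{aligned}$$
Since $N\ge2$ and $\gamma N\ge13$, this is at most $3\gamma N(T+B)$. Substituting $\varepsilon$ from (2) completes the proof. □

## 6 LOWER BOUNDS

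### 6.1 The Relaxation Gap

**Theorem 3.** *Fix $W$ and $\mathcal W$. For all $N\ge\max\{2,K\}$ and $T\ge4N$, there is an instance with identical users, one bitrate and $B\le2N$ such that*
$$V^{LP}-V^{opt}\ge\frac T2\Big(\max\Big\{\delta N,\frac{\sqrt N}7\Big\}-K\Big).$$

*Proof.* Take $q_n=\beta_n=0$ and $\alpha_n=1$, so the total QoE is minus the number of stalls. Let $w$ attain the maximum defining $\delta$, and put $k=k_w$. Transmissions with resource below $w$ deliver nothing, so a feasible policy makes at most $k$ useful transmissions per frame.

A user stalls in frame $t>B$ unless it received a chunk during the preceding $B$ frames. Both instances below have at least $T/2$ frames with $t>B$.

*(a) Reliable channels.* Let $B=\lceil Nw/W\rceil$, and let every transmission with resource at least $w$ have $X=B$. Initial buffers are uniform on $\{1,\dots,B\}$.

Serving a user at level $w$ exactly when $b=1$ preserves this law and has expected load $Nw/B\le W$. So $V^{LP}=0$. Under a feasible policy, at most $kB\le(1-\delta)N+k$ users avoid a stall in each frame $t>B$. The gap is therefore at least $\frac T2(\delta N-K)$.

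*(b) Unreliable channels.* Let $B=\lceil2N/k\rceil-1$, so that $N\le kB<2N$. Every transmission with resource at least $w$ has $X=B$ or $X=0$, with equal probability. Initial buffers are uniform on $\{0,\dots,B\}$.

Serving a user at level $w$ exactly when $b\le1$ preserves this law and has expected load $2Nw/(B+1)\le W$. So $V^{LP}\ge-TN/(B+1)\ge-TK/2$.

Under a feasible policy, the number of successes in $B$ frames is stochastically dominated by $Z\sim\mathrm{Bin}(kB,1/2)$. Put $M=2Z-kB$, a sum of $kB$ independent signs. Hölder's inequality gives
$$\mathbb E|M|\ge\frac{(\mathbb EM^2)^{3/2}}{(\mathbb EM^4)^{1/2}}\ge\sqrt{kB/3}.$$
The expected number of stalls in each frame $t>B$ is thus at least
$$\mathbb E(N-Z)^+\ge\mathbb E(kB/2-Z)^+=\tfrac14\mathbb E|M|\ge\sqrt N/7.$$
The gap is therefore at least $\frac T2(\sqrt N/7-K)$. □

Theorems 1 and 3 together answer our question.

**Corollary 1.** *Fix $W$, $\mathcal W$ and $c\ge2$. Let $\Delta_N$ be the supremum of $(V^{LP}-V^{opt})/(NT)$ over $N$-user instances with $B\le\min\{T,N^c\}$. If every level divides $W$, then*
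$$\Omega(N^{-1/2})\le\Delta_N\le O(N^{-1/2}\log^{3/2}N).$$
*Otherwise $\delta>0$ and $\delta/2-o(1)\le\Delta_N\le6\delta+o(1)$.*

### 6.2 Comparison with the Quality Index Policy

The `Quality Index Policy` [20] ranks users by their probability of being served under $\xi^\star$, and draws their actions from $\xi^\star$. A user of index zero therefore receives nothing. The following result concerns a fixed budget, which is outside the regime analyzed in [20].

**Proposition 1.** *Consider instance (a) with $W=1$, $\mathcal W=\{1\}$ and $T>N$. For every optimal LP solution, the* `Quality Index Policy` *incurs at least $N(T-N)/4$ stalls in expectation. The* `Overbooked Clock Policy` *incurs $O(T\sqrt N\log^{3/2}N)$.*

*Proof.* Here $B=N$, $\delta=0$ and $V^{LP}=0$, so the second claim follows from Theorem 1.

In an optimal LP solution no buffer is ever empty. Hence the empty state always has index zero. By induction on $t\le N$, the users with initial buffer $t$ are unserved before frame $t$, must be served in frame $t$, and exhaust that frame's expected budget. So only $b=1$ has a positive index in the first $N$ frames.

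In the real system, a served user does not return to $b=1$ until after frame $N$. Thus the policy serves at most one user from each initial buffer level in these frames. All other users reach the empty state and remain there. Their expected number is at least $N(1-1/N)^N\ge N/4$, and each stalls in every frame after $N$. □

## 7 CONCLUSION

We studied multi-user adaptive video streaming when the population grows and the resource budget stays fixed. For buffers that are polynomial in $N$ and at most the horizon, we showed that the LP relaxation is asymptotically tight in the worst case exactly when the resource levels divide the budget. We determined the worst-case gap up to logarithmic factors, and attained it with an index policy that postpones transmissions under randomly overbooked rates.

Our lower bounds concern the distance to the LP, so they do not exclude policies that approach the true optimum faster. We also leave open whether the logarithms and the factor $\sqrt K$ in Theorem 1 can be removed.
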